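\documentclass[letterpaper,onecolumn,11pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Energy-Neutral Source-Channel Coding:\\
A Short Proof of a Corrected Optimality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that runs on harvested energy must divide it between compression and transmission. Castiglione, Simeone, Erkip and Zemen studied this problem for unbounded buffers and stationary ergodic inputs. They stated that, if any policy stabilizes the data queue under an average distortion constraint, then so does a policy that allocates resources to the source and channel encoders separately. This work gives a short, self-contained proof under two provisos: the compression rate is jointly convex in distortion and energy, and the least queue drift allowed by the budgets is not exactly zero. Counterexamples show that the statement is false if either proviso is dropped. Necessity is obtained by summing one inequality that every action satisfies in every slot, and sufficiency by writing the queue as a running maximum. No queueing theorem is invoked, and competing policies need not be stationary. For positive distortion targets, and again away from zero drift, the same proof dispenses with joint convexity if the source encoder may time-share.
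\end{abstract}

\section{Introduction}

In an energy-harvesting sensor, the source encoder and the transmitter draw on the same battery. Energy spent on compression reduces the number of bits that enter the data queue, while energy spent on transmission increases the number that leave it. In principle, the best division could depend on the whole history of the battery, the queue, the source and the channel.

The main theorem of Castiglione, Simeone, Erkip and Zemen \cite[Props.~3 and~5, Remark~6]{CSEZ}\footnote{All references to \cite{CSEZ} concern the arXiv version.} states that this history is not needed when the goal is queue stability under an average distortion constraint. It suffices to read the source parameters from a table indexed by the source state, and the transmit energy from a table indexed by the channel state. In this paper, we give a short proof of this theorem after making two corrections. \emph{As printed, the theorem is false.} Its assumption that the compression rate is convex in each variable must be replaced by joint convexity, and a boundary case must be excluded. The sufficient condition \cite[Prop.~5]{CSEZ} needs neither correction, and we prove it without them.

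The argument in \cite{CSEZ}, which builds on \cite{Sharma}, studies the steady state of the controlled system. For necessity, it asserts that a stabilizing policy must be asymptotically stationary and ergodic. It then invokes a necessary condition for the stability of G/G/1 queues \cite{Borovkov} and applies Jensen's inequality to the conditional means of the actions. For sufficiency, it shows that the battery level diverges and appeals to G/G/1 theory again. Castiglione and Matz \cite[Prop.~1]{CM} later derived a non-strict necessary condition from expected time averages of the actions. Their proof keeps the Jensen step and assumes mean rate stability, whose link with stability in distribution is a further theorem \cite[Thm.~5]{Neely}.

Our converse needs neither a steady state nor conditional means of the actions. We put one price on distortion and one on energy. At these prices, the cost of any action is bounded below by a function of the source state plus a function of the channel state. Neither function depends on the policy, so the ergodic theorem has to be applied only to processes that the policy cannot influence.

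The ingredients have precedents. Lower bounds by prices are a standard use of Lagrange duality. The closest instance known to us is \cite[Thm.~3.1]{TSR}, which bounds the expected cost in an energy-harvesting network with i.i.d.\ states. Letting the battery diverge is the idea of \cite{Sharma}, as used in \cite{CSEZ}. The stationary queue that we construct is that of Loynes \cite{Loynes}, and our running-maximum argument condenses the construction and coupling found in \cite[Thm.~1]{GM}. Randomized policies that depend only on the current state are standard in network control \cite[Thm.~6]{Neely}.

Our contributions are the following. (\textit{i}) We prove the optimality theorem for jointly convex rates and non-zero least drift, using only the ergodic theorem and a supporting plane of a convex function of two variables (Sec.~\ref{sub:main}). (\textit{ii}) We show that neither restriction can be removed (Sec.~\ref{sub:counter}). (\textit{iii}) Without joint convexity, we show by the same proof that time sharing restores optimality, for positive distortion targets and non-zero least drift (Sec.~\ref{sec:ts}). The delay and multiple-access problems of \cite{CSEZ} are not considered.

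\section{System Model}\label{sec:model}

This section recalls the single-sensor model of \cite{CSEZ}.

In slot $k\geq1$, the sensor harvests energy $E_k\geq0$ and observes a source state $Q_k\in\mathcal Q$ and a channel state $H_k\in\mathcal H$. Each of the three processes is stationary and ergodic, and $\bar E=\mathbb E[E_k]\in(0,\infty)$. The sets $\mathcal Q$ and $\mathcal H$ are finite, and after discarding null states the probabilities $\Pr(q)$ and $\Pr(h)$ are positive. Stationarity of $Q_k$ and $H_k$ is understood jointly, as the G/G/1 argument in \cite{CSEZ} also requires. We may therefore index $(Q_k,H_k)$ by all $k\in\mathbb Z$. No independence is assumed.

The sensor selects a distortion $D_k$, a compression energy $T_{s,k}$ and a transmit energy $T_{t,k}$, all non-negative. The battery is unbounded and has a finite initial charge $\tilde E_0\geq0$. The energy available in slot $n$, and the constraint on its use, are
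\begin{equation}
\tilde E_n=\tilde E_0+\sum_{k=1}^{n}E_k-\sum_{k=1}^{n-1}(T_{s,k}+T_{t,k}),
\qquad T_{s,n}+T_{t,n}\leq\tilde E_n. \label{eq:battery}
\end{equation}
The source encoder produces $A_k=f^{Q_k}(D_k,T_{s,k})$ bits, and the channel can carry $B_k=g^{H_k}(T_{t,k})$ bits. Starting from a finite $\tilde X_1\geq0$, the data queue obeys
\begin{equation}
\tilde X_{k+1}=[\tilde X_k-B_k]^++A_k=\max\{\tilde X_k+A_k-B_k,\;A_k\}. \label{eq:queue}
\end{equation}

Each $g^h$ is continuous, concave and non-decreasing, with $g^h(0)=0$. Each $f^q:[0,\infty)^2\to[0,\infty)$ is continuous, convex and non-increasing in each variable separately. Such a function is jointly continuous, since on a small rectangle it lies between its values at two opposite corners. It need not be jointly convex. Infinite values are discussed in Remark~\ref{rem:infinite}.

\subsection{Problem Definition}

A policy chooses $(D_k,T_{s,k},T_{t,k})$ from the present and past states, subject to \eqref{eq:battery}. Randomization is allowed. For $\bar D\geq0$, the policy is \emph{$\bar D$-feasible} if
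\begin{equation}
\limsup_{n\to\infty}\frac1n\sum_{k=1}^nD_k\leq\bar D\quad\text{almost surely (a.s.)} \label{eq:dist}
\end{equation}
and the queue is \emph{stable}, meaning that $\tilde X_k$ converges in distribution to a finite random variable. For the policies that we construct, the upper limit in \eqref{eq:dist} is a limit, as in \cite{CSEZ}.

A \emph{table} is a vector $\theta=(D^q,T_s^q,T_t^h)_{q\in\mathcal Q,\,h\in\mathcal H}$ of non-negative numbers. Its mean distortion, mean energy and drift are
\begin{gather*}
d(\theta)=\sum_q\Pr(q)D^q,\qquad
e(\theta)=\sum_q\Pr(q)T_s^q+\sum_h\Pr(h)T_t^h,\\
r(\theta)=\sum_q\Pr(q)f^q(D^q,T_s^q)-\sum_h\Pr(h)g^h(T_t^h).
\end{gather*}
The \emph{least drift} for budgets $x,y\geq0$ is
\begin{equation}
\Delta(x,y)=\inf\{r(\theta):\ d(\theta)\leq x,\ e(\theta)\leq y\},
\qquad\text{and we write }\bar\Delta=\Delta(\bar D,\bar E). \label{eq:delta}
\end{equation}
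The function $\Delta$ is non-increasing in each argument. It is finite, because $r$ is continuous and the constraint set is non-empty and compact. If every $f^q$ is jointly convex, then $r$ is convex while $d$ and $e$ are linear, so taking convex combinations of tables shows that $\Delta$ is convex.

\section{Stability Under a Distortion Constraint}\label{sec:stability}

In this section, we relate feasibility to the sign of $\bar\Delta$. Two standard facts are used. The first is Birkhoff's ergodic theorem: the time averages of an integrable stationary ergodic sequence, taken forward or backward, converge a.s.\ to its mean. The second is that a convex function has a supporting plane at every interior point of the set where it is finite \cite[Thm.~23.4]{Rock}.

\subsection{Optimality of Separate Allocation}\label{sub:main}

\begin{prop}\label{prop:nec}
If every $f^q$ is jointly convex, then any policy that satisfies \eqref{eq:dist} has
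\begin{equation}
\liminf_{n\to\infty}\frac{\tilde X_{n+1}}{n}\;\geq\;
\liminf_{n\to\infty}\frac1n\sum_{k=1}^n(A_k-B_k)\;\geq\;\bar\Delta
\quad\text{a.s.} \label{eq:converse}
\end{equation}
In particular, no policy is $\bar D$-feasible if $\bar\Delta>0$.
\end{prop}

\begin{rem}
The numbers $\lambda$ and $\mu$ below are the prices, in bits, of distortion and energy. Once they are fixed, the two encoders face unrelated minimizations. This is the reason why separate allocation loses nothing.
\end{rem}

\begin{IEEEproof}
The first inequality follows by summing $\tilde X_{k+1}-\tilde X_k\geq A_k-B_k$. For the second, let $\bar D>0$ and take a supporting plane of $\Delta$ at $(\bar D,\bar E)$. Its slopes $-\lambda,-\mu$ are non-positive, since $\Delta$ is non-increasing. Every table then satisfies
\begin{equation}
r(\theta)\geq\Delta\big(d(\theta),e(\theta)\big)\geq
\bar\Delta-\lambda\big(d(\theta)-\bar D\big)-\mu\big(e(\theta)-\bar E\big). \label{eq:plane}
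\end{equation}
Define the least costs of the two encoders,
\[
\phi(q)=\inf_{D,T\geq0}\big[f^q(D,T)+\lambda D+\mu T\big],\qquad
\psi(h)=\inf_{T\geq0}\big[\mu T-g^h(T)\big].
\]
The entries of a table can be chosen state by state, so \eqref{eq:plane} gives
\begin{equation}
\sum_q\Pr(q)\phi(q)+\sum_h\Pr(h)\psi(h)
=\inf_\theta\big[r(\theta)+\lambda d(\theta)+\mu e(\theta)\big]
\geq\bar\Delta+\lambda\bar D+\mu\bar E. \label{eq:mean}
\end{equation}
In particular, $\phi$ and $\psi$ are finite. By their definition, any action in any slot satisfies
\begin{equation}
A_k-B_k\geq\phi(Q_k)+\psi(H_k)-\lambda D_k-\mu(T_{s,k}+T_{t,k}). \label{eq:slot}
\end{equation}
Average \eqref{eq:slot} over $k\leq n$. The average of $\phi(Q_k)+\psi(H_k)$ tends a.s.\ to the left side of \eqref{eq:mean}. The averages of $D_k$ and of $T_{s,k}+T_{t,k}$ have upper limits at most $\bar D$ and $\bar E$, by \eqref{eq:dist} and \eqref{eq:battery}. This proves \eqref{eq:converse}.

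If $\bar D=0$, apply the result with a target $\delta>0$ and let $\delta\downarrow0$. Then $\Delta(\delta,\bar E)\to\Delta(0,\bar E)$, because $r$ is continuous and the constraint sets in \eqref{eq:delta} are nested and compact.
\end{IEEEproof}

We turn to the class $\Pi^{do}$ of \cite{CSEZ}. Its members follow a table as far as the battery permits. Given a table $\theta$ and constants $0<\alpha<1$ and $\epsilon\geq0$, the policy is
\begin{equation}
D_k=D^{Q_k},\quad
T_{s,k}=\min\big\{[(1-\alpha)\tilde E_k-\epsilon]^+,\,T_s^{Q_k}\big\},\quad
T_{t,k}=\min\big\{[\alpha\tilde E_k-\epsilon]^+,\,T_t^{H_k}\big\}. \label{eq:policy}
\end{equation}
The positive parts, implicit in \cite{CSEZ}, keep the energies non-negative.

\begin{prop}\label{prop:suff}
If a table satisfies
\begin{equation}
d(\theta)\leq\bar D,\qquad e(\theta)<\bar E,\qquad r(\theta)<0, \label{eq:strict}
\end{equation}
then the policy \eqref{eq:policy} is $\bar D$-feasible for all $\alpha$ and $\epsilon$. Moreover, the law of $\tilde X_k$ converges in total variation to a limit that does not depend on the initial state.
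\end{prop}

\begin{rem}
This contains \cite[Prop.~5]{CSEZ}, whose two energy conditions add up to $e(\theta)\leq\bar E-2\epsilon$ with $\epsilon>0$. No convexity is used.
\end{rem}

\begin{IEEEproof}
All pathwise statements below hold a.s. The average distortion tends to $d(\theta)$, so \eqref{eq:dist} holds. The policy never spends more than the table prescribes, so
\[
\tilde E_{n+1}\geq\sum_{k=1}^n\big(E_k-T_s^{Q_k}-T_t^{H_k}\big)
=n\big(\bar E-e(\theta)\big)+o(n)\to\infty.
\]
Hence the table is followed exactly from some finite random slot $m$ onward. That is, for $k\geq m$ the quantities $A_k$ and $B_k$ equal
\[
a_k=f^{Q_k}\big(D^{Q_k},T_s^{Q_k}\big)\qquad\text{and}\qquad b_k=g^{H_k}\big(T_t^{H_k}\big),
\]
which are bounded and defined for all $k\in\mathbb Z$.

Define $(V_k)_{k\in\mathbb Z}$ by $V_0=0$ and $V_k-V_{k-1}=b_k-a_k$. For $k\geq m$, adding $V_k$ to \eqref{eq:queue} gives $\tilde X_{k+1}+V_k=\max\{\tilde X_k+V_{k-1},\,a_k+V_k\}$. This is a running maximum:
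\begin{equation}
\tilde X_{n+1}+V_n=\max\Big\{\tilde X_m+V_{m-1},\ \max_{m\leq j\leq n}(a_j+V_j)\Big\},\qquad n\geq m. \label{eq:runmax}
\end{equation}
By the ergodic theorem, $V_j/j\to-r(\theta)>0$ as $j\to\pm\infty$. Thus $\sup_{j<m}(a_j+V_j)$ is finite, while the inner maximum in \eqref{eq:runmax} tends to infinity. For all large $n$, we may therefore replace $\tilde X_m+V_{m-1}$ by this supremum without changing the right side. The result is
\[
\tilde X_{n+1}=W_n,\qquad\text{where}\quad
W_n=\sup_{j\leq n}(a_j+V_j)-V_n=\sup_{j\leq n}\Big[a_j+\sum_{k=j+1}^n(a_k-b_k)\Big].
\]
The variable $W_n$ is finite. It is a fixed function of $(Q_{n-i},H_{n-i})_{i\geq0}$, so its law does not depend on $n$. Since $\Pr(\tilde X_{n+1}\neq W_n)\to0$, the law of $\tilde X_{n+1}$ converges to that of $W_0$ in total variation.
\end{IEEEproof}

The two propositions give the optimality theorem.

\begin{thm}\label{thm:main}
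If every $f^q$ is jointly convex and $\bar\Delta\neq0$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some policy is $\bar D$-feasible.
\item[(b)] There are a table $\theta$ and a number $0<\alpha<1$ such that $r(\theta)<0$, $d(\theta)\leq\bar D$,
\[
\sum_q\Pr(q)T_s^q\leq(1-\alpha)\bar E\qquad\text{and}\qquad\sum_h\Pr(h)T_t^h\leq\alpha\bar E.
\]
\item[(c)] The class $\Pi^{do}$ contains a $\bar D$-feasible policy.
\end{enumerate}
\end{thm}

\begin{rem}
Statement (b) is the condition of \cite[Prop.~3]{CSEZ}. The implication from (a) to (c) is what \cite{CSEZ} means by calling $\Pi^{do}$ distortion-optimal energy-neutral.
\end{rem}

\begin{IEEEproof}
If $\bar\Delta>0$, then (a) and (c) fail by Proposition~\ref{prop:nec}, and (b) fails by \eqref{eq:delta}. If $\bar\Delta<0$, take a table with negative drift that meets both budgets, and multiply its energies by a factor slightly below one. By continuity, the new table satisfies \eqref{eq:strict}. Proposition~\ref{prop:suff} gives (c), and hence (a). Statement (b) holds for any $\alpha$ strictly between $\sum_h\Pr(h)T_t^h/\bar E$ and $1-\sum_q\Pr(q)T_s^q/\bar E$.
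\end{IEEEproof}

\begin{rem}
For jointly convex rates, the condition $\bar\Delta\neq0$ excludes at most one value of $\bar D$, provided that (b) holds for some target $D_0$. Indeed, $\Delta(D_0,\bar E)<0$ in that case, so all zeros of $\Delta(\cdot,\bar E)$ lie below $D_0$. By convexity, the function is negative strictly between any zero and $D_0$, so there is no second zero.

The condition can also be omitted if one considers only policies whose long-run arrival rate is strictly below their long-run service rate, which is the case treated by the argument in \cite{CSEZ}. If such a policy satisfies \eqref{eq:dist}, then $\bar\Delta<0$ by \eqref{eq:converse}, and (b) and (c) follow.
\end{rem}

\subsection{Counterexamples to the Unrestricted Statement}\label{sub:counter}

In both examples, there is one source state and one channel state, both buffers start empty, $g(T)=T$, and the $E_k$ are i.i.d.\ uniform on $[0,2]$. All assumptions of \cite{CSEZ} are met. In each case, (a) holds while (b) and (c) fail.

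\begin{example}[Separate convexity is not enough]
Let $f(D,T)=16\,[1-D]^+\,[3/2-T]^+$ and $\bar D=3/4$. Spend each harvest at once on compression, so that $T_{s,k}=\tilde E_k=E_k$. Choose $D_k=0$ if $E_k\geq3/2$, and $D_k=1$ otherwise. The queue stays empty and the average distortion tends to $3/4$, so (a) holds.

A table or a policy in $\Pi^{do}$ that meets the distortion constraint uses a constant $D\leq3/4$. Then $f(D,T_s)-g(T_t)\geq6-4(T_s+T_t)$. Since $\bar E=1$, we have $\bar\Delta\geq2$, and every such policy has $\liminf_n\tilde X_n/n\geq2$ a.s.
\end{example}

\begin{example}[Zero drift must be excluded]
Let $f(D,T)=[2-D-T]^+$, which is jointly convex, and let $\bar D=1$. The policy $T_{s,k}=E_k$, $T_{t,k}=0$, $D_k=2-E_k$ keeps the queue empty and has average distortion $1$, so (a) holds.

For a constant $D\leq1$, we have $f(D,T_s)-g(T_t)\geq1-T_s-T_t$, with equality at $(D,T_s,T_t)=(1,1,0)$. Thus $\bar\Delta=0$ and (b) fails. By \eqref{eq:battery} and \eqref{eq:queue}, every policy in $\Pi^{do}$ that satisfies \eqref{eq:dist} has $\tilde X_{n+1}\geq\sum_{k=1}^n(1-E_k)$. The central limit theorem gives $\liminf_n\Pr(\tilde X_n>x)\geq1/2$ for every $x$, so the queue is not stable.
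\end{example}

\section{Time Sharing}\label{sec:ts}

In this section, we drop joint convexity and return to the assumptions of Sec.~\ref{sec:model}. Joint convexity served only to make $\Delta$ convex, and time sharing has the same effect.

A \emph{mixed table} assigns to each $q$ a finitely supported probability distribution on pairs $(D,T_s)$, and to each $h$ an energy $T_t^h$. The quantities $d$, $e$ and $r$ are now also averaged over these distributions. Let $\Delta^{ts}$ be the infimum \eqref{eq:delta} taken over mixed tables. Let $\Pi^{ts}$ consist of the policies \eqref{eq:policy} in which the source pair is drawn in each slot, with fresh independent randomness, from the distribution assigned to $Q_k$. Allocation to the two encoders remains separate.

\begin{thm}\label{thm:ts}
Under the assumptions of Sec.~\ref{sec:model}, let $\bar D>0$ and $\Delta^{ts}(\bar D,\bar E)\neq0$. A $\bar D$-feasible policy exists if and only if $\Delta^{ts}(\bar D,\bar E)<0$, and in that case $\Pi^{ts}$ contains one.
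\end{thm}

\begin{IEEEproof}
The function $\Delta^{ts}$ is non-increasing. It is finite, because $\Delta^{ts}\leq\Delta$, $f^q\geq0$, and an energy budget $y$ forces $T_t^h\leq y/\Pr(h)$. It is convex, because the source terms are linear in the distributions and each $g^h$ is concave. Mixing does not change the infimum in \eqref{eq:mean}. The proof of Proposition~\ref{prop:nec} therefore applies with $\Delta^{ts}$ in place of $\Delta$, and rules out feasibility when $\Delta^{ts}(\bar D,\bar E)>0$.

If $\Delta^{ts}(\bar D,\bar E)<0$, scaling the energies as before gives a mixed table that satisfies \eqref{eq:strict}. Let $J_k$ be the index of the pair drawn in slot $k$. The mixed table is an ordinary table for the finite source state $(Q_k,J_k)$, which is jointly stationary with $H_k$. The frequencies of this state converge a.s.\ to its probabilities in both time directions, by the strong law of large numbers applied conditionally on $(Q_k)$. This is the only use of source ergodicity in the proof of Proposition~\ref{prop:suff}, which thus gives feasibility.
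\end{IEEEproof}

\begin{rem}\label{rem:infinite}
The rate formulas in \cite[Examples~1 and~2]{CSEZ} blow up as $T_s\to0$ or as $D$ falls to a floor, which is the estimation error in the first model and zero in the second. Use these formulas for all $T_s>0$, as the clipping in \eqref{eq:policy} requires, and set $f^q=+\infty$ when $T_s=0$ or $D$ is at or below the floor. Our proofs still apply if $\bar D$ exceeds the mean floor, $E_k>0$ a.s., and $\epsilon=0$. The first condition makes the least drift finite near $(\bar D,\bar E)$, so the supporting plane exists. The other two prevent $T_{s,k}$ from being clipped to zero, so $\tilde X_m$ is finite. The second model is the positive part of a sum of convex functions, and is covered by Theorem~\ref{thm:main}. The first needs Theorem~\ref{thm:ts}, as we show next.
\end{rem}

\subsection{Numerical Example}

Consider the first model with the parameters of \cite[Fig.~2(b)]{CSEZ}, source signal-to-noise ratio $q=4$ and channel signal-to-noise ratio $h=0.85$. Then $\bar D=0.8$ and, in nats per channel use,
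\[
f(D,T)=\Big[\ln\frac{0.8}{D-0.2}\Big]^+\max\{T^{-2/3},1\},\qquad g(T)=\ln(1+0.85\,T).
\]
We take the $E_k$ to be i.i.d.\ uniform on $[0,2]$. The maximum of $T^{2/3}(1-T)$ on $[0,1]$ is attained at $T=0.4$ and is less than $1/3$. Hence, for $D\leq0.8$, $T_s>0$ and $T_s+T_t\leq1$,
\[
T_s^{2/3}g(T_t)\leq0.85\,T_s^{2/3}(1-T_s)<\frac{0.85}{3}<\ln\frac43\leq T_s^{2/3}f(D,T_s).
\]
So condition (b) fails.

Now choose $(D,T_s)=(0.6,1)$ or $(1,0.01)$ by a fair coin, and let $T_t=0.49$. This mixed table has
\[
d=0.8,\qquad e=0.995,\qquad r=\ln\sqrt2-\ln1.4165<0.
\]
It satisfies \eqref{eq:strict}, so the corresponding policy with $\epsilon=0$ is $\bar D$-feasible. Since Proposition~\ref{prop:suff} assumes no independence between harvest and source state, the event $\{E_k>1\}$ can serve as the coin. Thus condition (b) is not necessary for this model, even among deterministic policies.

\section{Conclusions}

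We proved that separate source and channel allocation achieves stability under a distortion constraint whenever any policy does, provided that the compression rate is jointly convex and the least drift is non-zero. Neither proviso can be removed. The converse rests on the per-slot inequality \eqref{eq:slot}, and the direct part on the running maximum \eqref{eq:runmax}. For positive distortion targets and non-zero least drift, the same two steps cover rates that are only separately convex, once the source encoder is allowed to time-share.

\end{document}
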